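# Budget Balance in Sequential Bidding: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Markakis showed that in the Vickrey auction and in the Bailey-Cavallo mechanism the players can raise the social welfare by bidding one after another. The players use *optimal strategies*, whose bids are best responses to every fixed sequence of later bids. We determine how far this can be taken in anonymous, feasible and individually rational Groves auctions of a single object, when types and bids are arbitrary non-negative reals.

With simultaneous truthful bids, the least worst-case fraction of welfare lost by $n\ge3$ players is known to be $(n-1)/(2^{n-1}-1)$. We prove that optimal strategies cannot improve on this if the last player never bids above his type, or if the redistribution is linear. Without such restrictions the least loss is exactly $1/2$ for three players and exactly $0$ for four or more. For $n\ge5$, loss $0$ is attained by a continuous, arbitrarily small perturbation of the Bailey-Cavallo mechanism, and an explicit piecewise linear formula makes the loss arbitrarily small. The strategies we construct form a Nash equilibrium in the class of optimal strategies.

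## 1 Introduction

### 1.1 Motivation

When $n$ players have to assign an object and there is no seller, whatever an auction collects from them is wasted. A Groves auction can return part of the Vickrey price, provided that no player's rebate depends on his own bid. It cannot always return all of it [11].

The size of the unavoidable waste is known. The Bailey-Cavallo (BC) mechanism [4, 5] loses up to a fraction $2/n$ of the highest valuation. Guo and Conitzer [8] and Moulin [13] showed that the least worst-case loss of a feasible, individually rational Groves auction is

$$\lambda_n:=\frac{n-1}{2^{n-1}-1}.$$

Exact budget balance has been obtained in other models, for example by assuming a common prior [6], by giving up efficiency [7], or by offering ambiguous payment rules to players who evaluate them pessimistically [15].

### 1.2 Sequentiality

Apt and Markakis [2, 3] proposed to keep the Groves auction and to let the players bid in turn, each exactly once. A player then often has many bids that serve him as well as his true type, whatever the later bids are. He can choose among them to benefit the group. For the Vickrey and BC auctions Apt and Markakis found the vectors of such *optimal strategies* that maximize the social welfare, and they raised the matter of other Groves auctions. For public projects, Apt and Estévez-Fernández [1] showed that the sequential pivotal mechanism reaches budget balance if the order of the players is chosen to suit their types.

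The improvements in [2, 3] leave the worst case untouched. When the types arrive in increasing order, every player except the last is forced to bid truthfully. The last player wins, and in both auctions the size of his winning bid is irrelevant. We ask what can be achieved if the auction is designed with sequential bidding in mind.

We keep three properties that the Vickrey and BC auctions share. The rebates are anonymous, so they ignore the order of the bids. They are non-negative. Finally, they never cause a deficit, whether or not the players follow the intended strategies.

### 1.3 Results

We determine the least worst-case loss over all such auctions and all vectors of optimal strategies.

| | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| simultaneous bidding [8, 13] | $2/3$ | $3/7$ | $\lambda_n$ |
| sequential, the last player does not overbid | $2/3$ | $3/7$ | $\lambda_n$ |
| sequential | $1/2$ | $0$ | $0$ |

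The lower bound in the second row also holds if the last player wins with a truthful bid, if the rebates are linear, or if they are continuous and the types and bids lie in $[0,1]$. In particular, the strategies proposed in [2] cannot beat $\lambda_n$ in any of the auctions considered here.

The auctions in the third row make use of the size of the winning bid. This bid does not affect the price, and all the other players' rebates may depend on it. So the last player can use it to select the rule by which they are paid. The difficulty is that the auction does not know who bid last. Any number that acts as a signal may also be an earlier player's true type, and the budget has to balance in that case too.

For $n\ge5$ we first give a short piecewise linear formula with loss at most $4/(nK)$, where $K>1$ is a free parameter. Our main result is then a continuous auction, again for $n\ge 5$, in which the last player has a winning and a losing bid that balance the budget exactly, after *any* earlier bids. Its rebates are those of BC except when the highest of the other bids is far above the rest. For $n=4$ no auction close to BC can have loss $0$, and our construction for this case is discontinuous.

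Sections 2 and 3 contain the definitions and auxiliary results. The lower bound is proved in Section 4, and the two constructions for $n\ge5$ are given in Sections 5 and 6. Section 7 treats three and four players, Section 8 the equilibrium property, and Section 9 open questions.

## 2 Preliminaries

### 2.1 Groves auctions

There are $n\ge3$ players, with types and bids in $\mathbb R_+$. For a vector $x$ we write $x^*_k$ for its $k$th largest entry and $x_{-i}$ for $x$ without its $i$th entry. We write $\|x\|$ for the maximum norm, so $\|x\|=x^*_1$ when $x$ is non-negative.

An **anonymous Groves auction** is given by a symmetric **redistribution function** $r:\mathbb R_+^{n-1}\to\mathbb R$. Given the bids $b$, the object goes to the highest bidder $f(b)$, with ties broken in favour of the least index. The winner pays $b^*_2$, and every player $i$ receives the rebate $r(b_{-i})$. So the final utility of player $i$ with type $\theta_i$ is $r(b_{-i})$, plus $\theta_i-b^*_2$ if he wins. The **aggregate payment** is

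$$P(b):=b^*_2-\sum_{i=1}^n r(b_{-i}).$$

The auction is **feasible** if $P\ge0$ everywhere. It is **individually rational** if a truthful player's utility is never negative, which is equivalent to $r\ge0$. We call $r$ **admissible** if it is symmetric and has both properties.

### 2.2 Linear auctions

We call $r$ **linear** if $r(y)=c_0+\sum_k c_ky^*_k$. The **BC auction** is given by $r(y)=y^*_2/n$. It is admissible, and its aggregate payment is

$$P(b)=\tfrac2n\,(b^*_2-b^*_3).\tag{1}$$

We use the following result only to see that our lower bound is tight.

**Worst-case optimal redistribution** ([8, 13]). *For each $n\ge 3$ there is a linear admissible $r$ with $P(b)\le\lambda_n b^*_2$ for all $b$.*

### 2.3 A bound on the rebates

**Lemma 2.1.** *If $r$ is admissible, then $0\le r(y)\le y^*_2/2$ for all $y$.*

**Proof.** Let $b:=(y,y^*_2)$. Then $b^*_2=y^*_2$, and two of the vectors $b_{-i}$ are permutations of $y$. The other rebates are non-negative, so $2r(y)\le y^*_2$. $\square$

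## 3 Sequential Groves auctions

We follow the model of [2]. The players bid in the order $1,\dots,n$. A **strategy** $s_i$ maps the earlier bids and the type of player $i$ to a bid. It is **optimal** if, for every type of player $i$ and every fixed vector of the other players' bids, earlier and later, the bid it prescribes maximizes his final utility.

A type vector $\theta$ and a vector of strategies $s$ produce a vector of bids $b=[s,\theta]$. The resulting social welfare is $SW(\theta,s)=\theta_{f(b)}-P(b)$. In a feasible auction it is at most $\theta^*_1$. We define the **loss** by

$$L(r,s):=\sup_{\theta\ne0}\frac{\theta^*_1-SW(\theta,s)}{\theta^*_1}.$$

So loss $0$ means that the object always goes to a player who values it most and that no money leaves the group.

The next lemma comes from [2]. We include a short proof, which remains valid when types and bids are restricted to $[0,1]$.

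**Lemma 3.1.** *Let $m$ denote the highest bid made before player $i$, with $m:=-1$ for $i=1$.*

*(i) For $i<n$, a strategy is optimal if and only if it bids $\theta_i$ when $\theta_i>m$ and bids at most $m$ otherwise.*

*(ii) Every optimal strategy of player $n$ bids above $m$ when $\theta_n>m$. Every strategy of player $n$ that bids above $m$ exactly when $\theta_n>m$ is optimal.*

**Proof.** A player's rebate does not depend on his bid, so it suffices to consider the Vickrey auction. Under the described strategies a player wins exactly when he would win by bidding truthfully, and at the same price. Hence they are optimal.

If the condition in (i) fails, then some $p>m$ lies strictly between the type and the bid. Let all later players bid $p$. Then player $i$ either misses a profitable purchase or buys at a loss, so the strategy is not optimal. Finally, if $\theta_n>m$, then a bid of at most $m$ forgoes the gain $\theta_n-m$. $\square$

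For example, for the types $(0,\dots,0,1,1+\varepsilon)$ all optimal strategies produce bids $(0,\dots,0,1,w)$ with $w>1$. By (1) the sequential BC auction therefore still has loss at least $2/n$.

The lemma also shows that the problem is easy without anonymity. Give player 1 the second highest of the other bids, and give the others nothing. Let each player bid the maximum of his type and the earlier bids. The bids are then non-decreasing, and player 1 receives the whole price.

All our constructions use strategies of one form. Let $lo,hi:\mathbb R_+^{n-1}\to\mathbb R_+$ satisfy $lo(y)\le\|y\|<hi(y)$. Let $\hat y$ be obtained from $y$ by replacing with $0$ each entry that is less than or equal to an earlier one. The **standard strategies** for $lo$ and $hi$ are as follows.

- Player $i<n$ bids his type if it exceeds all earlier bids, and $0$ otherwise. This is the strategy proposed in [2] for the Vickrey auction.
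- After the bids $y$, player $n$ bids $hi(\hat y)$ if $\theta_n>\|y\|$, and $lo(\hat y)$ otherwise.

**Corollary 3.2.** *The standard strategies are optimal and select the same winner as truth-telling. Let $\varepsilon\ge0$, and suppose that $P(y,lo(y))$ and $P(y,hi(y))$ are at most $\varepsilon\|y\|$ for every $y$ whose positive entries are distinct. Then the loss is at most $\varepsilon$.*

**Proof.** Since $\|\hat y\|=\|y\|$, optimality follows from Lemma 3.1. A player outbids all his predecessors exactly when his type exceeds all of theirs, so the winner is $f(\theta)$. The vector $y$ of the first $n-1$ bids has distinct positive entries and satisfies $\hat y=y$ and $\|y\|\le\theta^*_1$. $\square$

## 4 A lower bound

We first identify four situations in which sequential bidding does not help in the worst case. We use an alternating sum over the vertices of a cube, a classical device for proving budget imbalance [16].

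For $x\in\mathbb R_+^n$ and $A\subseteq\{1,\dots,n\}$, let $x^A$ agree with $x$ on $A$ and be $0$ elsewhere.

**Lemma 4.1.** *Let $r$ be admissible. For each $x$ there is a set $A$ with $|A|\ge2$ and $P(x^A)\ge\lambda_n\min_ix_i$.*

**Proof.** The rebate of player $i$ at $x^A$ does not depend on whether $i\in A$. Hence

$$\sum_A(-1)^{|A|}P(x^A)=\sum_A(-1)^{|A|}(x^A)^*_2=\int_0^\infty\sum_{A:\,|A\cap U_t|\ge2}(-1)^{|A|}\,dt,$$

where $U_t:=\{i: x_i>t\}$. The integrand is $0$ if some player lies outside $U_t$. Otherwise it equals $\sum_{k\ge2}(-1)^k\binom nk=n-1$. So the alternating sum equals $(n-1)\min_ix_i$.

The sets of odd size contribute at most $0$, and $P(0)=0$ by Lemma 2.1. The claim follows, since there are $2^{n-1}-1$ non-empty sets of even size. $\square$

**Theorem 4.2.** *Let $r$ be admissible and let $s$ be a vector of optimal strategies. Then $L(r,s)\ge\lambda_n$ in each of the following cases.*

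*(i) Player $n$ never bids above his type.*

*(ii) Player $n$ bids his type whenever it exceeds all earlier bids.*

*(iii) $r(y)$ is a function of $y^*_2,\dots,y^*_{n-1}$ only. This holds for every linear admissible $r$.*

*(iv) $r$ is continuous, and the types and bids are restricted to $[0,1]$.*

*In each case the bound is attained by some $r$ and $s$.*

**Proof.** Suppose that $\theta_1,\dots,\theta_{n-1}$ consists of some zeros, possibly none, followed by a strictly increasing sequence of positive numbers. Then by Lemma 3.1 the first $n-1$ players bid truthfully. All type vectors below are of this form. Note also that $\theta^*_1-SW(\theta,s)\ge P([s,\theta])$ and that $P$ is symmetric. Fix $\varepsilon\in(0,1)$.

(i) Take $1\le x_1<\dots<x_{n-1}<1+\varepsilon$. Let $x_n$ be the bid that player $n$ makes after these bids when his type is $1+\varepsilon$. Then $x_{n-1}<x_n\le1+\varepsilon$. Let $A$ be given by Lemma 4.1.

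If $A$ contains all players, then $x^A=[s,\theta]$ for $\theta:=(x_1,\dots,x_{n-1},1+\varepsilon)$. Otherwise let $\theta$ be the rearrangement of $x^A$ with a zero in the last position and the other entries in non-decreasing order. Player $n$ then has to bid $0$, so $[s,\theta]=\theta$.

In both cases $P([s,\theta])\ge\lambda_n$ and $0<\theta^*_1\le1+\varepsilon$. Now let $\varepsilon\to0$.

(ii) Take $1\le x_1<\dots<x_n\le1+\varepsilon$, let $A$ be given by Lemma 4.1, and let $\theta$ be the non-decreasing rearrangement of $x^A$. Then $[s,\theta]=\theta$, and we conclude as in (i).

(iii) Take $\theta$ as in (ii) and put $y:=\theta_{-n}$. The bids are $(y,w)$ for some $w>\|y\|$. By the assumption $P(y,w)$ is the same for all such $w$, so it equals $P(\theta)\ge\lambda_n$, and we conclude as before.

If $r$ is linear, then Lemma 2.1 gives $r(t,0,\dots,0)=0$ for all $t$, so $c_0=c_1=0$.

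(iv) Apply Lemma 4.1 to $x=(1,\dots,1)$. Let $\theta$ consist of $n-|A|$ zeros followed by $|A|$ increasing numbers from $(1-\varepsilon,1)$. Since $|A|\ge2$, the last bid lies in $(1-\varepsilon,1]$. So as $\varepsilon\to0$ the bids converge to a permutation of $x^A$, and the bound follows by the continuity of $P$.

Finally, truth-telling in the worst-case optimal auction falls under (i)–(iii), and under (iv) after restriction to $[0,1]$. Its loss is at most $\lambda_n$. $\square$

## 5 A piecewise linear auction

By Theorem 4.2, any improvement on $\lambda_n$ needs rebates that depend on the highest bid. We now show that a simple dependence suffices.

The BC auction wastes a part of the gap between the second and third highest bids. Other linear auctions move the waste to another gap, such as the one between the fourth and fifth [9]. We make this move only within a window of price levels, and we let the highest bid determine the window. A winning last player can then place the window so that it covers almost all of the first gap and misses the second.

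Let $n\ge5$ and $K>1$. For $u\le v$ let

$$\ell_w(u,v):=\max\{0,\ \min(v,w/K)-\max(u,w/K^2)\}$$

be the length of the part of $[u,v]$ inside the window $[w/K^2,w/K]$. Put

$$\alpha:=\frac2{n(n-2)},\qquad\beta:=\frac{2\alpha}{n-3},\qquad q(y):=\alpha\,\ell_{y^*_1}(y^*_3,y^*_2)-\beta\,\ell_{y^*_1}(y^*_4,y^*_3),$$

and define

$$r(y):=\frac{y^*_2/n+q(y)}{1+\alpha/K}.\tag{2}$$

This function is continuous and positively homogeneous, and its number of linear pieces is bounded independently of $K$.

**Theorem 5.1.** *For $n\ge5$ and $K>1$ the function (2) is admissible. The standard strategies for*

$$lo(y):=y^*_2,\qquad hi(y):=\max\{Ky^*_1,\ K^2y^*_2\}\ \text{ for } y\neq 0,\qquad hi(0):=1$$

*have loss at most $4/(nK)$.*

**Proof.** Put $\kappa:=\alpha/K$. Since $n\ge5$, we have $\beta\le\alpha\le2/(3n)$. Hence $r\ge0$ and $|q(y)|\le\kappa\|y\|$.

Consider bids $b_1\ge\dots\ge b_n$. Let $\psi(1):=\alpha$, $\psi(2):=-\beta$, and $\psi(j):=0$ for all other integers $j$. For $i\ge2$, the number $q(b_{-i})$ is the integral of $\psi(j)$ over the levels $t$ in the window of $b_1$, where $j$ counts the players other than $1$ and $i$ who bid above $t$.

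If exactly $k$ of the bids $b_2,\dots,b_n$ exceed $t$, then these $n-1$ integrands add up to $k\psi(k-1)+(n-1-k)\psi(k)$. This equals $2/n$ for $k=1$ and $-3\beta$ for $k=3$. It equals $0$ for all other $k$, including $k=2$ by the choice of $\beta$. Together with (1) this gives

$$(1+\kappa)P(b)=Q(b)+\kappa b_2-q(b_{-1}),$$

where

$$Q(b):=\tfrac2n\bigl(b_2-b_3-\ell_{b_1}(b_3,b_2)\bigr)+3\beta\,\ell_{b_1}(b_5,b_4)\ \ge\ 0.$$

As $|q(b_{-1})|\le\kappa b_2$, we obtain $0\le P(b)\le Q(b)+2\kappa b_2$. In particular $r$ is admissible.

Now let $y$ be the first $n-1$ bids. If $y=0$, then $P=0$ after any last bid. Otherwise two cases arise.

*Case 1.* The last bid is $lo(y)$. Then $b_1=\|y\|$ and $b_2=b_3$, so $Q(b)\le3\beta\|y\|/K\le2\|y\|/(nK)$.

*Case 2.* The last bid is $hi(y)$. Its window is $[\tau,K\tau]$, where $\tau:=\max\{y^*_1/K,\,y^*_2\}$. We have $b_4\le b_3=y^*_2\le\tau\le y^*_1=b_2\le K\tau$. So $Q(b)=\frac2n(\tau-y^*_2)\le2\|y\|/(nK)$.

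In both cases $b_2\le\|y\|$, so $P(b)\le4\|y\|/(nK)$. Corollary 3.2 completes the proof. $\square$

For example, take $K=10$ and the types $(0,0,0,10,11)$. The last player bids $100$ and pays $10$. The auction (2) returns about $9.47$ to the players, whereas the sequential BC auction returns $6$.

## 6 Exact budget balance

We now remove the remaining loss.

**Theorem 6.1.** *Let $n\ge5$ and $K\ge n$. There is a continuous admissible $r$ such that*

*(i) $r(y)=y^*_2/n$ whenever $y^*_1\le Ky^*_2$,*

*(ii) for every $y\in\mathbb R_+^{n-1}$ there is $l\le\|y\|$ with $P(y,l)=0$,*

*(iii) for every $y\in\mathbb R_+^{n-1}$ there is $w>\|y\|$ with $P(y,w)=0$.*

*Consequently the corresponding standard strategies have loss $0$.*

By (i) and Lemma 2.1, $r(y)$ differs from the BC rebate by at most $\|y\|/(2K)$. In this sense $r$ is an arbitrarily small perturbation of the BC auction.

Call $r$ a **partial solution** if it is continuous and admissible, satisfies (i) and (ii), and equals $y^*_2/n$ whenever $\|y\|$ is large enough. The BC auction is a partial solution. We shall repeatedly modify a partial solution on a fresh interval of highest bids, so that (iii) becomes true for more vectors $y$.

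### 6.1 Sections

Fix a partial solution $r$ and put $F(y):=\|y\|-r(y)$. This is the amount left for the losers when their bids are $y$. Indeed, for $w\ge\|y\|$,

$$P(y,w)=F(y)-\sum_{i=1}^{n-1}r(y_{-i},w).$$

By (i) and Lemma 2.1 we have $r(y)\le\|y\|/n$. So

$$\tfrac{n-1}n\|y\|\le F(y)\le\|y\|,\tag{3}$$

with equality on the left when $y^*_1=y^*_2$.

We now describe the functions that may serve as $r(\cdot,w)$ for a large $w$. Fix $M>0$. For $g:\mathbb R_+^{n-2}\to\mathbb R_+$ put

$$D_g(y):=F(y)-\sum_{i=1}^{n-1}g(y_{-i}).$$

We call $g$ a **section** if it is continuous and symmetric, $g(z)=\|z\|/n$ for $\|z\|\ge M$, and $D_g(y)\ge0$ for $\|y\|\le nM$. The sections form a convex set $\mathcal G$, which is complete in the uniform distance. By (3) it contains $g_0(z):=\|z\|/n$.

Let $g\in\mathcal G$ and consider the vector $y=(z,\|z\|)$. All the vectors $y_{-i}$ have norm $\|z\|$, and two of them are permutations of $z$. If $\|z\|<M$, then $2g(z)\le F(y)<M$. Hence

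$$g(z)\le\max\{M/2,\ \|z\|/n\}\quad\text{for all }z.\tag{4}$$

By (3) and (4), the inequality $D_g\ge0$ in fact holds everywhere. The equality case of (3) gives

$$D_g(z,\|z\|)=0\quad\text{if }\|z\|\ge M\text{ or }g=g_0.\tag{5}$$

Put

$$d_g(z):=\min\{D_g(z,l):0\le l\le\max(nM,\|z\|)\},$$

and call $g$ **saturated** if $d_g=0$. Saturated sections will preserve property (ii). To obtain them we iterate the surplus-guarantee transformation from [10]. We apply it to the losers only, and we need its limit to depend continuously on the starting point.

**Lemma 6.2.** *There is a continuous map $C:\mathcal G\to\mathcal G$ such that $Cg$ is saturated and $Cg\ge g$ for all $g$, and $Cg_0=g_0$.*

**Proof.** The function $d_g$ is continuous, symmetric and non-negative. By (5) it vanishes for $\|z\|\ge M$. It is at most $M$, since $D_g(z,0)\le\|z\|$.

Put $Tg:=g+d_g/(n-1)$. If $\|y\|\le nM$, then $d_g(y_{-i})\le D_g(y)$ for all $i$, so $D_{Tg}(y)\ge0$. Thus $Tg\in\mathcal G$. Also $\sup|d_g-d_{g'}|\le(n-1)\sup|g-g'|$, so $T$ is continuous.

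If $l$ attains the minimum defining $d_g(z)$, then $D_{Tg}(z,l)\le d_g(z)-d_g(z)/(n-1)$. Therefore

$$d_{T^kg}\le\Bigl(\frac{n-2}{n-1}\Bigr)^kM.$$

So $T^kg$ increases to a limit $Cg\in\mathcal G$, uniformly in both $z$ and $g$. It follows that $C$ is continuous and that $d_{Cg}=0$. Finally, $Tg_0=g_0$ by (5). $\square$

### 6.2 Sections that return the whole price

Fix positive integers $\mu_1,\dots,\mu_k$ with sum $n-2$, and pairwise disjoint compact intervals $J_0,\dots,J_k\subseteq\mathbb R_+$, of which $J_0$ is the rightmost. The corresponding **box** $Y$ consists of the vectors that list a number $c\in J_0$ and then, for $j=1,\dots,k$, a number $a_j\in J_j$ repeated $\mu_j$ times. Up to permutation, every $y$ with $y^*_1>y^*_2$ lies in one of the countably many boxes with rational endpoints.

**Lemma 6.3.** *Let $Y$ be a box and $M:=2n\max J_0$. There is a continuous map $y\mapsto g_y$ from $Y$ to $\mathcal G$ with $D_{g_y}(y)=0$ for all $y\in Y$.*

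**Proof.** We divide $F(y)$ among the $n-2$ players who bid below $c$. We first choose their shares, then define $g_y$, and then check that no other vector of bids causes a deficit.

*The shares.* Put $\nu_j:=1+\max(\{1\}\cup\{\mu_i:i\ne j\})$ and $\sigma:=\sum_j\mu_j/\nu_j$. We claim that $\sigma\ge4/3$.

If $k=1$ or all $\mu_j$ equal $1$, then $\sigma=(n-2)/2\ge3/2$. Otherwise let $p\ge p'$ be the two largest multiplicities, so that $p\ge2$ and

$$\sigma\ge\frac p{p'+1}+\frac{p'}{p+1}.$$

For $p'=1$ the right-hand side equals $4/3$ if $p=2$ and exceeds $3/2$ if $p\ge3$. For $p'\ge2$ the product of its two terms is at least $4/9$, so their sum is at least $4/3$.

Hence the shares $\gamma_j:=1/(\sigma\nu_j)$ satisfy

$$\sum_j\mu_j\gamma_j=1,\qquad\nu_j\gamma_j\le\tfrac34,\qquad\gamma_j\le\tfrac12.\tag{6}$$

*The function $g_y$.* Let $\eta>0$ be the least distance between two of the intervals $J_0,\dots,J_k$. Note that $c\ge\eta$ throughout $Y$. Let $\omega$ be the modulus of continuity of $F$ on $[0,M]^{n-1}$. It is continuous and non-decreasing, and $\omega(0)=0$. Choose $\delta\in(0,\eta/16]$ with $\omega(\delta)\le\eta/4$, and put

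$$\varphi(t):=\max\{0,\ 1-t/\delta-4\omega(t)/\eta\}.$$

Let $\chi:\mathbb R_+\to[0,1]$ be continuous, equal to $0$ on $[0,M/2]$ and to $1$ on $[M,\infty)$. Let $\operatorname{dist}(z,z')$ be the least distance, in the maximum norm, from $z$ to a permutation of $z'$. For $y\in Y$ let $z^j$ be $y$ with one copy of $a_j$ deleted, and define

$$g_y(z):=\chi(\|z\|)\frac{\|z\|}n+F(y)\sum_{j=1}^k\gamma_j\,\varphi(\operatorname{dist}(z,z^j)).$$

This function is continuous, symmetric and non-negative. It depends continuously on $y$ in the uniform distance, because $\varphi$ is uniformly continuous. We call the term with index $j$ the $j$th *bump*.

To *round* a vector, replace each entry at distance less than $\delta$ from one of $c,a_1,\dots,a_k$ by that number. The $j$th bump vanishes at $z$ unless $z$ rounds to a permutation of $z^j$. So at most one bump is non-zero at $z$. If one is, then $\|z\|<c+\delta\le M/2$ and $g_y(z)\le c\le M/(2n)$.

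It follows that $g_y(z)=\|z\|/n$ for $\|z\|\ge M$, and that $g_y(z)\le\max\{M/2,\|z\|\}/n$ for all $z$.

*No deficit.* We show that $D_{g_y}(x)\ge0$ for all $x\in\mathbb R_+^{n-1}$. For $\|x\|\ge M/2$ this follows from the last bound and (3). So let $\|x\|<M/2$. Then only bumps contribute to $\sum_ig_y(x_{-i})$, and we may assume that at least one does. Let $\tilde x$ be the rounding of $x$.

*Case 1.* $\tilde x$ is not a permutation of $y$.

Then $\tilde x$ consists of the entries of some $z^j$ and one further number $v\ne a_j$. Suppose that deleting an entry $u$ from $\tilde x$ leaves a permutation of $z^{j'}$. Then the multisets $\{v,a_{j'}\}$ and $\{u,a_j\}$ coincide, so $u=v$ and $j'=j$.

The number $v$ occurs in $\tilde x$ at most $\nu_j$ times. So by (3) and (6),

$$\sum_ig_y(x_{-i})\le\nu_j\gamma_jF(y)\le\tfrac34c.$$

On the other hand $\|x\|>c-\delta\ge\frac{15}{16}c$, so by (3) $F(x)\ge\frac45\cdot\frac{15}{16}c=\frac34c$.

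*Case 2.* $\tilde x$ is a permutation of $y$.

By symmetry we may assume that $\tilde x=y$. Put $t:=\|x-y\|<\delta$, and let $i_0$ be a coordinate at which this distance is attained.

If $y_i=c$, then $g_y(x_{-i})=0$. If $y_i=a_j$, then $g_y(x_{-i})=F(y)\gamma_j\varphi(\|x_{-i}-y_{-i}\|)$, since a matching at distance less than $\delta$ must pair each entry with its rounding. The argument of $\varphi$ equals $t$ for all $i\ne i_0$. By (6) the shares add up to $1$, and those with $i\ne i_0$ add up to at least $1/2$. Since $F(y)\ge\eta/2$ and $1-\varphi(t)\ge4\omega(t)/\eta$, we get

$$\sum_ig_y(x_{-i})\le F(y)-\tfrac12F(y)(1-\varphi(t))\le F(y)-\omega(t)\le F(x).$$

So $g_y\in\mathcal G$. For $x=y$ the sum equals $F(y)$, that is, $D_{g_y}(y)=0$. $\square$

### 6.3 Assembling the auction

We now let a single bid run through all these sections. The observation that a space-filling curve lets one real message carry several is familiar from the theory of message spaces [14].

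**Lemma 6.4.** *Let $r$ be a partial solution and $Y$ a box. For every sufficiently large $W$ there is a partial solution $r'$, with aggregate payment $P'$, such that $r'(x)=r(x)$ for $\|x\|<W$, and for each $y\in Y$ there is $w\in[W,W+1]$ with $w>\|y\|$ and $P'(y,w)=0$.*

**Proof.** Take $M$ as in Lemma 6.3. The box $Y$ is homeomorphic to a product of compact intervals, so by Peano's theorem it is a continuous image of $[0,1]$. Hence some path in $\mathcal G$ visits all the sections $g_y$ with $y\in Y$. Join both of its ends to $g_0$ by segments, and apply the map $C$ of Lemma 6.2.

The result is a continuous path $(G_w)_{w\in[W,W+1]}$ of saturated sections that starts and ends at $g_0$. For each $y\in Y$ it contains a section with $D_{G_w}(y)=0$, because $0\le D_{Cg_y}(y)\le D_{g_y}(y)=0$. Put $G_w:=g_0$ for all other $w$.

Let $W>KM$ be so large that $r(x)=x^*_2/n$ for $\|x\|\ge W$. Note that $W>nM$. For a vector $x$ with largest entry $w$ and remaining entries $z$, define

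$$r'(x):=r(x)+G_w(z)-g_0(z).$$

Thus $r'(x)=r(x)$ if $w<W$, and $r'(x)=G_w(z)$ if $w\ge W$. The function $r'$ is continuous, symmetric and non-negative. It differs from $r$ only where $\|z\|<M$ and $W\le w\le W+1$. So it satisfies (i) and agrees with BC for large $\|x\|$. By (4) it also satisfies $r'(x)\le\|x\|/n$.

To check feasibility, consider bids $(y,w)$ with $w\ge\|y\|$. If $w<W$, nothing has changed. If $w\ge W$, then

$$P'(y,w)=\|y\|-r'(y)-\sum_{i=1}^{n-1}G_w(y_{-i}).$$

For $\|y\|\le nM$ we have $r'(y)=r(y)$, so this equals $D_{G_w}(y)\ge0$. This also proves the claim about $Y$. For $\|y\|>nM$, each of the $n$ subtracted terms is at most $\|y\|/n$, by (4) and the bound on $r'$. So $r'$ is feasible.

To check (ii), consider $x$, $w$ and $z$ as above. If $w<W$, the bid $l$ that works for $r$ works for $r'$. So let $w\ge W$.

- If $\|z\|\ge M$, put $l:=\|z\|$. Then $D_{G_w}(z,l)=0$ by (5).
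- If $\|z\|<M$, saturation provides $l\le nM$ with $D_{G_w}(z,l)=0$.

In both cases $l\le w$. Also $r'(z,l)=r(z,l)$, by (i) in the first case and because $nM<W$ in the second. Hence $P'(x,l)=D_{G_w}(z,l)=0$. $\square$

**Proof of Theorem 6.1.** Enumerate the boxes with rational endpoints as $Y_1,Y_2,\dots$. Let $r_0$ be the BC auction. Obtain $r_k$ from $r_{k-1}$ and $Y_k$ by Lemma 6.4, choosing the numbers $W_k$ so that $W_{k+1}>W_k+1$.

On the set $\{x:\|x\|<W_{k+1}\}$ all the functions $r_k,r_{k+1},\dots$ coincide. So the pointwise limit $r$ is continuous and admissible, and it satisfies (i) and (ii). It satisfies (iii) on each $Y_k$, and hence whenever $y^*_1>y^*_2$.

If $y^*_1=y^*_2>0$, take $w:=2\|y\|$. By (i) every player then receives $\|y\|/n$, so $P(y,w)=0$. If $y=0$, the price is $0$ and any $w>0$ will do. The last claim of the theorem follows from Corollary 3.2. $\square$

## 7 Three and four players

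For three players sequential bidding improves on $\lambda_3=2/3$, but it does not remove the loss.

**Theorem 7.1.** *For $n=3$ the minimum of $L(r,s)$ over admissible $r$ and vectors $s$ of optimal strategies is $1/2$. It is attained with $r(y)=\frac12\min\{y^*_2,\ y^*_1-y^*_2\}$.*

**Proof.** For the types $(0,1,1+\varepsilon)$ the bids are $(0,1,w)$ with $w>1$. By Lemma 2.1 the first player receives at most $1/2$ and the others receive nothing. Letting $\varepsilon\to0$ shows that the loss is at least $1/2$.

Now consider the stated $r$. For bids $a\le b\le c$ the three rebates are at most $b/2$, $a/2$ and $(b-a)/2$. Their sum is at most $b$, so $r$ is admissible.

Let the first two bids be $a\le b$, in some order, with $b>0$. After the winning bid $2b$ the price is $b$, and $r(b,2b)=b/2$. After the losing bid $a/2$ the price is $a$, and $r(a/2,a)=r(a/2,b)=a/4$. In both cases $P\le b/2$. If $b=0$, then $P=0$ after any last bid. Corollary 3.2 completes the proof. $\square$

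For four players the loss can be removed, but only by moving away from the BC auction, in which $r(1,1,0)=1/4$.

**Theorem 7.2.** *Let $n=4$.*

*(i) $L(r,s)\ge r(1,1,0)$ for every admissible $r$ and every vector $s$ of optimal strategies.*

*(ii) There are an admissible $r$, not required to be continuous, and standard strategies with loss $0$.*

**Proof.** (i) For the types $(0,0,1,1+\varepsilon)$ the bids are $(0,0,1,w)$ with $w>1$. By Lemma 2.1 the aggregate payment is $1-2r(w,1,0)$. Feasibility at $(w,1,1,0)$ shows that this is at least $r(1,1,0)$. Now let $\varepsilon\to0$.

(ii) For every integer $k\ge1$ and all rationals $0<p<p'$, choose a Cantor set $E_{k,p,p'}\subseteq(p,p')$, so that these sets are pairwise disjoint. They can be chosen one at a time, since a finite union of Cantor sets is closed and nowhere dense. Give the elements of $E_{k,p,p'}$ *rank* $k$, and all other numbers rank $0$.

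Let $V$ be the set of triples $(c,b,a)$ with $c>b>a\ge0$ or $c>b=a=0$. Map each $E_{k,p,p'}$ onto the set of triples in $V$ that have $b<p$ and all entries of rank below $k$. This set has at most the cardinality of the continuum. It is non-empty, because by Baire's theorem some $c>0$ has rank $0$.

Call $x$ a *code* of its image $(c,b,a)$. Then $x>b$, and $x$ has higher rank than $a$, $b$ and $c$. Every triple in $V$ has a code in $(b,c)$ and a code in $(c,\infty)$.

Call a triple $z$ *marked* if it is a permutation of $(x,c,b)$ or $(x,c,a)$, where $x$ is a code of $(c,b,a)$. Its entries are then distinct, and $x$ is its only entry of highest rank. By recursion on the highest rank define

$$r(z):=\tfrac12\bigl(\min\{x,c\}-r(c,b,a)\bigr)$$

for marked $z$, and $r(z):=0$ for all other $z$. For marked $z$ we have $z^*_2=\min\{x,c\}>b$. So by induction $0\le r(z)\le z^*_2/2$ for all $z$.

Suppose that the bids are $(c,b,a,x)$, where $x$ is a code of $(c,b,a)$. The price is $\min\{x,c\}$. The triples $(x,c,b)$ and $(x,c,a)$ are marked and $(x,b,a)$ is not. Hence

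$$P(c,b,a,x)=0.\tag{7}$$

To check feasibility, consider any four bids. Each rebate is at most half the price, so we may assume that at least three of the four triples are marked. Any two of the bids then lie together in a marked triple. So the bids are distinct, and only one of them, say $x$, has the highest rank. At least two different triples containing $x$ are marked. They must be $(x,c,b)$ and $(x,c,a)$, up to order, where $x$ is a code of $(c,b,a)$. So $P=0$ by (7), and $r$ is admissible.

Every $y\ne0$ with distinct positive entries is a permutation of some $(c,b,a)\in V$. Let $lo(y)$ and $hi(y)$ be codes of this triple in $(b,c)$ and $(c,\infty)$, respectively. For all other $y$ put $lo(y):=0$ and $hi(y):=\|y\|+1$. For $y=0$ the price is $0$. So by (7) and Corollary 3.2 the loss is $0$. $\square$

## 8 Comments on Nash equilibria

The definition of an optimal strategy treats the later bids as fixed. In our auctions the last bid affects the other players' rebates, so an earlier player might hope to influence it by switching to another optimal strategy. The use of $\hat y$ in the standard strategies prevents this.

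**Theorem 8.1.** *Let $r$ be admissible and let $s$ be a vector of standard strategies. For every type vector, no player can increase his final utility by switching to another optimal strategy. If $L(r,s)=0$, then $s$ is also Pareto optimal among all vectors of strategies.*

**Proof.** For player $n$ the first claim is the definition of optimality. Let $i<n$. If his type exceeds all earlier bids, then by Lemma 3.1 all his optimal strategies prescribe the same bid.

Otherwise they all prescribe bids that do not exceed the current maximum. His choice then affects neither the later running maxima nor $\hat y$. So all other bids stay the same, he still loses, and his rebate is unchanged.

The second claim holds because no vector of strategies yields a social welfare above $\theta^*_1$. $\square$

As in [2], the restriction to optimal strategies is needed. Suppose that standard strategies were immune to all deviations at every type vector. They would then induce an efficient and incentive compatible direct mechanism. On a convex domain such as ours, every such mechanism is a Groves mechanism [12]. This one would be feasible and would collect nothing at $\theta=0$. The proof of Lemma 4.1 uses no more than this, so the loss would be at least $\lambda_n$.

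## 9 Final remarks

Among anonymous, feasible and individually rational Groves auctions with at least four players, the worst-case value of sequential bidding depends on what the last player may bid. If he may not exceed his type, the least loss is that of simultaneous bidding. If his bid is unrestricted, it is $0$.

Theorems 6.1 and 7.2(ii) are existence results, and they rely on bids of unlimited precision. The auction of Theorem 5.1 is easy to run, but for it we obtain only an arbitrarily small loss. We do not know whether a redistribution function with finitely many linear pieces can have loss exactly $0$, or whether a continuous one can do so for four players. The corresponding questions for multi-unit auctions with unit demand are not addressed here.
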